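\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\B}{\mathbb B}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Near}{\mathcal N}
\newcommand{\Ot}{\tilde O}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}
\title{The Optimal Prox Function in a Continuous Piecewise Linear Regression Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression models made of intersecting planes are smoothed in order to compute the least squares fit, and the existing theory asks when this does no harm. We ask whether it does any good, and which prox function does the most. For a difference of two maxima of affine functions, in any dimension and with any number of planes, we find the exact $n^{-3/2}$ term of the mean squared error and of the prediction error of the Nesterov smoothed estimator. Every prox function in a natural class beats exact least squares when the smoothing parameter is a small multiple of $n^{-1/2}$. For a broken stick the unique best prox function is minus the Gaussian isoperimetric function. In two or more dimensions no fixed prox function is optimal, and the fit should be smoothed with its own sampling distribution. A three-step algorithm doing so divides the second order term of least squares by exactly $\sqrt2$ for the parameters and $2\sqrt2$ for the surface, whatever the design and the arrangement of the planes. For Gaussian errors, a matching local minimax bound shows that no estimator does better.
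\end{abstract}

\section{Introduction}
Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from the model
\begin{equation}\label{eq:model}
Y=g_\theta(X)+\epsilon,\qquad
g_\theta(x)=\max_{j\le k_1}\{a_{1j}^\top x+b_{1j}\}-\max_{j\le k_2}\{a_{2j}^\top x+b_{2j}\},
\end{equation}
where $X\in\X\subset\R^d$ and the error has mean zero and variance $\sigma^2$. The numbers $k_1,k_2\ge1$ are given, with $k_1+k_2\ge3$. We set $a_{21}=0$ and $b_{21}=0$, and collect the other $p=(k_1+k_2-1)(d+1)$ coefficients in $\theta$. Every continuous piecewise affine (PWA) function has this form.

The least squares estimator (LSE) of $\theta$ minimizes a non-smooth function. \citet{HBS} proposed to replace each maximum by the approximation of \citet{Nesterov}, which depends on a prox function $\rho$ and a smoothing parameter $\mu$. For two planes and $\mu=o(n^{-1/2})$, they showed that the entropy smoothed estimator has the same limiting distribution as the LSE. In that analysis the LSE is the benchmark, and nothing statistical distinguishes one prox function from another.

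This article asks whether there is a \emph{statistically best} prox function, and whether it beats the estimator that it was introduced to approximate. The answer lies in the second term of the risk. In smooth models that term is smaller than the first by a factor of order $n$. Here the factor is only of order $\sqrt n$. Two examples illustrate the results.

\begin{example}\label{ex:stick}
Let $X$ be uniform on $[-1,1]$ and $g_\theta(x)=\max\{0,bx\}$ with $b>0$, both lines being unknown. Consider the difference of the two fitted lines at the true change point. Up to $o(n^{-3/2})$, its mean squared error is
\[
\frac{16\sigma^2}{n}\Big(1+32\sqrt{\frac2\pi}\,\frac{\sigma}{b\sqrt n}\Big)
\]
for the LSE. Now smooth with $\mu=4\sigma/\sqrt n$ and
\begin{equation}\label{eq:iso}
\rho(w,1-w)=-\phi(\Phi^{-1}(w)),
\end{equation}
where $\phi$ and $\Phi$ are the standard normal density and distribution function. The constant $32\sqrt{2/\pi}\approx25.5$ drops to $32/\sqrt\pi\approx18.1$. Among prox functions, only multiples of \eqref{eq:iso} can achieve this.
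\end{example}

\begin{example}\label{ex:plane}
Let $X$ be uniform on $[-1,1]^2$ and $g_\theta(x)=\max\{0,bx_1\}$. The best smoothing still uses \eqref{eq:iso}, but its parameter has to vary along the intersection line: $\mu=\sigma\sqrt{(16+12x_2^2)/n}$. In both examples $\mu$ is the standard error of the difference between the two fitted planes.
\end{example}

Our results are the following.
\begin{enumerate}
\item We expand the mean squared error matrix and the prediction error up to $o(n^{-3/2})$, for a general prox function and any $\mu=O(n^{-1/2})$, including $\mu=0$. The second order terms involve the error distribution only through $\sigma$. They involve the prox function only through an explicit squared distance from Gaussian smoothing.
\item It follows that a little smoothing always improves on the LSE. We find the best prox function for two planes, and show that for $d\ge2$ no fixed prox function matches Gaussian smoothing.
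\item We give a data-driven estimator whose second order terms are those of the LSE divided by $\sqrt2$ (parameters) and $2\sqrt2$ (prediction). For Gaussian errors, where the LSE is the maximum likelihood estimator, these terms are locally minimax among all estimators.
\end{enumerate}

The limiting distribution of the LSE goes back to \citet{Feder} and \citet{vdG}. Smoothed fits were proposed by \citet{TZ}, and their first order asymptotics were studied by \citet{ZL}, \citet{Das} and \citet{HBS}. \citet{Launay} proved that the Bayes estimator in a broken stick model agrees with the LSE to first order. For several planes, rates that are optimal up to logarithms are given by \citet{Ghosh} and \citet{KL}. We know of no earlier second order expansion of the risk in \eqref{eq:model}, even for the LSE of a broken stick.

The closest precedents concern a non-smooth loss. \citet{Fisher} found that the median of a double exponential sample loses an amount of information of order $\sqrt n$. \citet{Akahira} and \citet{SN} studied the second order inefficiency of maximum likelihood in such location problems. Gains from smoothing are also known for quantiles \citep{Falk} and quantile regression \citep{FGH}. The idea of smoothing by an estimator's own sampling distribution is the \emph{induced smoothing} of \citet{BW}, which \citet{Muggeo} used to construct confidence intervals for a change point. What is new here is its exact risk and its optimality. Our proofs separate the observations near the change points from the others, as \citet{Feder} did, but the contribution of the former has to be evaluated exactly.

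Section~\ref{sec:smooth} describes the smoothers and Section~\ref{sec:algo} the algorithm. Section~\ref{sec:results} states the expansions and the lower bound. Section~\ref{sec:choice} applies them to the choice of $\mu$ and $\rho$. The theorems are proved in the appendix.

\section{Smoothers for piecewise affine functions}\label{sec:smooth}
Let $Z_l(x)$ be the $k_l\times p$ matrix for which $Z_l(x)\theta=(a_{lj}^\top x+b_{lj})_{j\le k_l}$. For a pair of planes in the same maximum, labelled $e=(l,i,j)$ with $i<j$, let $v_e(x)\in\R^p$ be row $i$ minus row $j$ of $Z_l(x)$. The two planes meet above
\[
H_e=\{x:v_e(x)^\top\theta=0\}.
\]
Let $\Gamma_e$ be the part of $H_e\cap\X$ on which they lie strictly above the other planes in that maximum. We call $\Gamma=\bigcup_e\Gamma_e$ the \emph{kink set}, and write $v(x)=v_e(x)$ for $x\in\Gamma_e$.

\subsection{Smoothing with a prox function}
Let $Q_k$ be the unit simplex in $\R^k$, where $k=\max(k_1,k_2)$. Shorter vectors are padded with $-\infty$, which restricts the maximum below to a face of $Q_k$. For $\mu\ge0$ define
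\[
S_\mu(z)=\max_{w\in Q_k}\{\langle z,w\rangle-\mu\rho(w)\},\qquad
g^\mu_\theta(x)=S_\mu(Z_1(x)\theta)-S_\mu(Z_2(x)\theta).
\]
In this article a \emph{prox function} is a continuous, strongly convex, permutation invariant function $\rho$ on $Q_k$ that vanishes at the vertices, and for which the maximizer $\hat w(z)$ in $S_1(z)$ satisfies
\begin{equation}\label{eq:local}
\hat w_j(z)\le C\exp\{-(\max\nolimits_i z_i-z_j)/C\}
\end{equation}
for some $C$. Thus planes far below the maximum get little weight. For $\mu>0$, the function $S_\mu$ is convex and its gradient $\hat w(z/\mu)$ is Lipschitz with constant $O(1/\mu)$ \citep[Theorem 1]{Nesterov}.

\citet{HBS} normalize $\rho$ to have minimum zero. That shifts $g^\mu_\theta$, and hence the fitted intercepts, by a known multiple of $\mu$. Our normalization removes the shift, which matters when $\mu$ is of order $n^{-1/2}$.

Only the restriction of $\rho$ to an edge of the simplex will enter the risk. Its conjugate can be written as
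\begin{equation}\label{eq:U}
\max_{0\le w\le1}\{uw-\rho(w,1-w,0,\dots,0)\}=\E(u-U)_+,
\end{equation}
where the distribution function of $U$ at $u$ is the maximizing $w$. The variable $U$ is symmetric and has exponentially bounded tails. There are three main examples.
\begin{itemize}
\item {\bf Entropy:} $\rho(w)=\sum_jw_j\log w_j$. Here $U$ is standard logistic.
\item {\bf Squared error:} $\rho(w)=\frac12(|w|^2-1)$. Here $U$ is uniform on $[-1,1]$.
\item {\bf Gaussian isoperimetric function:} $\rho$ as in \eqref{eq:iso}, for $k=2$. Here $U$ is standard normal.
\end{itemize}

\subsection{Gaussian smoothing}
For a positive definite $p\times p$ matrix $\Omega$, let
\begin{equation}\label{eq:gauss}
g^\Omega_\theta(x)=\E\, g_{\theta+\zeta/\sqrt n}(x),\qquad \zeta\sim N(0,\Omega).
\end{equation}
For a maximum of two planes this is Nesterov smoothing with the prox function \eqref{eq:iso} and the variable parameter $\mu(x)=\{v_e(x)^\top\Omega v_e(x)/n\}^{1/2}$. See \citet{HS} for the general link between random perturbations and convex penalties.

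Both kinds of smoother are summarized by their \emph{profile} at $x\in\Gamma$,
\begin{equation}\label{eq:profile}
s_x(u)=\E(u-U_x)_+,\qquad u\in\R.
\end{equation}
Here $U_x=cU$ for Nesterov smoothing with $\mu=c/\sqrt n$, and $U_x\sim N(0,v(x)^\top\Omega v(x))$ for Gaussian smoothing. The unsmoothed model has $c=0$ and $s_x(u)=u_+$.

\section{The algorithm}\label{sec:algo}
Fix a compact parameter set $\Theta\subset\R^p$, and let $g_\theta^{\rm sm}$ denote either $g_\theta^\mu$ or $g_\theta^\Omega$. The \emph{smoothed LSE} $\hat\theta$ is any measurable minimizer of
\[
\sum_{i=1}^n\{Y_i-g^{\rm sm}_\theta(X_i)\}^2
\]
over $\Theta$, and the fitted surface is $\hat g=g^{\rm sm}_{\hat\theta}$. Write $\psi_\theta(x)=\nabla_\theta g_\theta(x)$. Here and below, ties in a maximum are resolved in favour of the smallest index.

The best choice will turn out to be Gaussian smoothing with $\Omega$ equal to the asymptotic covariance matrix. Algorithm~\ref{algo} estimates that matrix from a pilot fit and then takes three scoring steps.

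\begin{algorithm}[ht]
\caption{\texttt{Smoothing by the sampling distribution}}\label{algo}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{the data, and a Nesterov smoothed LSE $\check\theta$ with $\mu=O(n^{-1/2})$}
\Output{estimate $\hat\theta^*$ and surface $\hat g^*$}
Set $\hat J=n^{-1}\sum_i\psi_{\check\theta}(X_i)\psi_{\check\theta}(X_i)^\top$ and $\hat\sigma^2=n^{-1}\sum_i\{Y_i-g_{\check\theta}(X_i)\}^2$\;
Set $\hat\Sigma=\hat\sigma^2\hat J^{-1}$ and $\theta=\check\theta$\;
\For{$m\leftarrow1$ \KwTo $3$}{
$\theta\leftarrow\theta+\hat J^{-1}n^{-1}\sum_i\{Y_i-g_\theta^{\hat\Sigma}(X_i)\}\nabla_\theta g_\theta^{\hat\Sigma}(X_i)$\;}
\Return{$\hat\theta^*=\theta$ and $\hat g^*=g_\theta^{\hat\Sigma}$}
\end{algorithm}

As a safeguard, we return $\check\theta$ and $g_{\check\theta}$ if $\hat J$ is singular, if $\hat\sigma=0$, if $\|\hat\Sigma\|>n$, or if the last iterate is outside $\Theta$. The gradient of \eqref{eq:gauss} weights each plane by its probability of being the highest one. For two planes this takes one evaluation of $\Phi$.

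\section{Second order properties of the LSE: risk and efficiency}\label{sec:results}

\subsection{Without smoothing}
We measure the error of an estimate and of a fitted surface by
\[
\mathcal R_n(\hat\theta,\theta)=n\,\E_\theta(\hat\theta-\theta)(\hat\theta-\theta)^\top,\qquad
\mathcal P_n(\hat g,\theta)=n\,\E_\theta\int_\X(\hat g-g_\theta)^2f\,dx,
\]
where $f$ is the density of $X$.

\begin{assumption}[Design and errors]\label{as:1}
The set $\X$ is compact and convex with nonempty interior, and $f$ is continuous and positive on $\X$. The error is independent of $X$ and sub-Gaussian, with mean zero, variance $\sigma^2$ and a density of bounded variation.
\end{assumption}

\begin{assumption}[Regular parameter]\label{as:2}
The parameter $\theta$ is an interior point of $\Theta$, and:
\begin{enumerate}
\item[(a)] no other point of $\Theta$ gives the same function on $\X$;
\item[(b)] the matrix $J=\E[\psi_\theta(X)\psi_\theta(X)^\top]$ is nonsingular;
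\item[(c)] planes in the same maximum have different slopes, the hyperplanes $H_e$ are distinct, and none of them is a supporting hyperplane of $\X$.
\end{enumerate}
\end{assumption}

We call such a $\theta$ \emph{regular}. Condition (a) fixes the labels of the planes, (b) excludes redundant planes, and (c) holds for almost every $\theta$. The regular points form an open set (see the proof of Lemma~\ref{lem:loc}).

Put $\Sigma=\sigma^2J^{-1}$. On $\Gamma$ define the function $\tau$ and the measure $\nu$ by
\[
\tau(x)^2=v(x)^\top\Sigma v(x),\qquad
\nu(dx)=\frac{f(x)}{|a_{li}-a_{lj}|}\,\mathcal H^{d-1}(dx)\quad\text{on }\Gamma_{(l,i,j)},
\]
where $\mathcal H^{d-1}$ is surface measure (counting measure if $d=1$). Thus $\tau(x)/\sqrt n$ is the standard error of the difference of the two planes that meet above $x$. By (c), the sets $\Gamma_e$ overlap only in null sets. We have $\nu(\Gamma)>0$, since otherwise the same planes would be active throughout $\X$ and $J$ would have rank at most $d+1<p$. The results are expressed through
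\begin{equation}\label{eq:Lambda}
\Lambda=\frac1{\sigma^2\sqrt\pi}\int_\Gamma\tau\,\Sigma vv^\top\Sigma\,d\nu,\qquad
\lambda=\frac1{3\sqrt\pi}\int_\Gamma\tau^3\,d\nu .
\end{equation}
All of these objects depend on $\theta$.

\begin{theorem}\label{thm:lse}
Under Assumption~\ref{as:1}, uniformly on compact sets of regular $\theta$, the unsmoothed LSE satisfies
\[
\mathcal R_n=\Sigma+\frac{\sqrt2\,\Lambda}{\sqrt n}+o(n^{-1/2}),\qquad
\mathcal P_n=p\sigma^2+\frac{2\sqrt2\,\lambda}{\sqrt n}+o(n^{-1/2}).
\]
\end{theorem}

\subsection{Expansions for smoothed PWAs}
Let $s_x^*(u)=\E(u-T)_+$ with $T\sim N(0,\tau(x)^2)$. This is the profile of Gaussian smoothing with $\Omega=\Sigma$. For a smoother with profile $s_x$, set
\[
e_0(x)=\int_\R\{s_x(u)-s_x^*(u)\}^2du,\qquad
e_1(x)=\int_\R\{s_x'(u)-\Phi(u/\tau(x))\}^2du .
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:1} hold. Consider the smoothed LSE for a fixed prox function and $\mu=c/\sqrt n$, or for Gaussian smoothing with matrix $\Omega$. Then
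\begin{align}
\mathcal R_n(\hat\theta,\theta)&=\Sigma+\frac1{\sqrt n}\Big\{\Lambda+\frac1{\sigma^2}\int_\Gamma e_1\,\Sigma vv^\top\Sigma\,d\nu\Big\}+o(n^{-1/2}),\label{eq:R}\\
\mathcal P_n(\hat g,\theta)&=p\sigma^2+\frac1{\sqrt n}\Big\{\lambda+\int_\Gamma(e_0+\tau^2e_1)\,d\nu\Big\}+o(n^{-1/2}).\label{eq:P}
\end{align}
The remainders are uniform on compact sets of regular $\theta$, of $c\in[0,\infty)$ and of positive definite $\Omega$. The terms in braces are continuous in these arguments.
\end{theorem}

The formula has a simple interpretation. About $\sqrt n$ observations lie so close to $\Gamma$ that the data cannot tell to which plane they belong. A smoother assigns them fractionally, with weights $s_x'$. The price at $x$ in \eqref{eq:R} is $\tau/\sqrt\pi+e_1$, which is the expected continuous ranked probability score \citep{GR} of $s_x'$ as a forecast of $T$. Least squares issues a point forecast, whereas the best forecast is the law of $T$ itself. That law can be estimated at no cost.

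\begin{theorem}\label{thm:algo}
Under Assumption~\ref{as:1}, uniformly on compact sets of regular $\theta$, the output of Algorithm~\ref{algo} satisfies
\[
\mathcal R_n(\hat\theta^*,\theta)=\Sigma+\frac{\Lambda}{\sqrt n}+o(n^{-1/2}),\qquad
\mathcal P_n(\hat g^*,\theta)=p\sigma^2+\frac{\lambda}{\sqrt n}+o(n^{-1/2}).
\]
\end{theorem}

For large $n$, Algorithm~\ref{algo} therefore has smaller total mean squared error and smaller prediction error than the LSE throughout any compact set of regular points. To predict equally well, the LSE needs
\[
\frac{(2\sqrt2-1)\lambda}{p\sigma^2}\,\sqrt n\,(1+o(1))
\]
additional observations. This is its deficiency in the sense of \citet{HL}.

\subsection{A bound for all estimators}
\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:1} hold with Gaussian errors. Let $\mathcal U$ be a nonempty open set of regular points and $W$ a positive semidefinite matrix. For all estimators $\vartheta_n$ of $\theta$ and $G_n$ of $g_\theta$, which may use knowledge of $\sigma$, $f$ and $\mathcal U$,
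\begin{align*}
\liminf_{n\to\infty}\ \sup_{\theta\in\mathcal U}\ \tr\Big[W\big\{\sqrt n\,(\mathcal R_n(\vartheta_n,\theta)-\Sigma(\theta))-\Lambda(\theta)\big\}\Big]&\ge0,\\
\liminf_{n\to\infty}\ \sup_{\theta\in\mathcal U}\ \Big[\sqrt n\,(\mathcal P_n(G_n,\theta)-p\sigma^2)-\lambda(\theta)\Big]&\ge0 .
\end{align*}
\end{theorem}

Hence $\Lambda$ and $\lambda$ are the exact cost of not knowing the partition. Theorem~\ref{thm:main} says nothing about $\mu$ of larger order than $n^{-1/2}$, but for Gaussian errors Theorem~\ref{thm:lower} applies to those choices too.

\section{Consequences for the tuning parameters}\label{sec:choice}
Throughout this section Assumptions~\ref{as:1} and~\ref{as:2} hold.

\subsection{The smoothing parameter}
Let $U'$ be an independent copy of the variable $U$ in \eqref{eq:U}. Put $\tau_{\min}=\inf_\Gamma\tau$, which is positive because $|v|\ge1$.

\begin{corollary}\label{cor:mu}
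For any prox function, let $\mu=c/\sqrt n$ with
\[
0<c<\sqrt{\frac\pi2}\;\frac{\E|U-U'|}{\E U^2}\;\tau_{\min}.
\]
Then the second order term in \eqref{eq:R} is at most that of the LSE in the positive semidefinite order, and has strictly smaller trace. For all sufficiently small $c>0$, the second order term in \eqref{eq:P} is also strictly smaller than that of the LSE.
\end{corollary}

The upper limit is about $0.76\,\tau_{\min}$ for the entropy and $2.51\,\tau_{\min}$ for the squared error prox function. By Theorem~\ref{thm:main}, the whole gain is lost if $\mu=o(n^{-1/2})$.

\begin{proof}
Write $K=s_x'$ and $F=\Phi(\cdot/\tau)$, and take $T\sim F$ independent of $U$. Since $\int F(1-F)=\tau/\sqrt\pi$,
\[
\frac\tau{\sqrt\pi}+e_1=\int\{K(1-F)+F(1-K)-K(1-K)\}=\E|cU-T|-\frac c2\,\E|U-U'| .
\]
The even function $a\mapsto\E|a-T|$ has second derivative at most $\sqrt{2/\pi}/\tau$. So $e_1$ exceeds its value at $c=0$ by at most
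\[
\frac{c^2\,\E U^2}{\tau\sqrt{2\pi}}-\frac c2\,\E|U-U'|,
\]
which is negative in the stated range. Both $s_x$ and $s_x^*$ lie above $u_+$. Hence $e_0$ exceeds its value at $c=0$ by at most $\int(s_x(u)-u_+)^2du=O(c^3)$, which gives the last claim.
\end{proof}

\subsection{The prox function}
\begin{corollary}\label{cor:rho}
Consider Nesterov smoothing with $\mu=c/\sqrt n$.
\begin{enumerate}
\item Let $k_1=2$, $k_2=1$, and let $W$ be positive definite. Let $m$ be the probability measure on $\Gamma$ proportional to $v^\top\Sigma W\Sigma v\,d\nu$. The second order term of $\tr(W\mathcal R_n)$ is minimal over all $(\rho,c)$ if and only if
\[
c\,\rho(w,1-w)=\int_0^w\bar K^{-1}(a)\,da,\qquad\text{where }\ \bar K(u)=\int_\Gamma\Phi(u/\tau)\,dm .
\]
If $d=1$, this says that $c\rho(w,1-w)=-\tau\phi(\Phi^{-1}(w))$, and both $\Lambda$ and $\lambda$ are attained.
\item If $d\ge2$, then for any $k_1,k_2$, no pair $(\rho,c)$ attains $\Lambda$ or $\lambda$.
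\end{enumerate}
\end{corollary}

\begin{proof}
The distribution function $K=s_x'$ of $cU$ does not depend on $x$. Therefore $\int e_1\,dm$ equals $\int(K-\bar K)^2du$ plus a term free of $K$. The distribution $\bar K$ is symmetric, with a bounded positive density and Gaussian tails. So the displayed formula defines a prox function, and by conjugacy in \eqref{eq:U} it is equivalent to $K=\bar K$. For $d=1$ the set $\Gamma$ is a single point, and then $e_0=e_1=0$.

Attaining $\Lambda$ or $\lambda$ requires $K=\Phi(\cdot/\tau(x))$ for $\nu$-almost every $x$. But $v_e(x)^\top\Sigma v_e(x)$ is a strictly convex quadratic function of $x$. For $d\ge2$ its level sets in $H_e$ are null, so this is impossible.
\end{proof}

In Example~\ref{ex:stick}, each intercept has asymptotic variance $8\sigma^2/n$, so $\tau=4\sigma$, and $\nu(\Gamma)=1/(2b)$. In Example~\ref{ex:plane}, each coefficient of $x_2$ has asymptotic variance $6\sigma^2/n$ and is uncorrelated with the others, so $\tau^2=\sigma^2(16+12x_2^2)$. The statements in the introduction follow.

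\appendix
\section{Proofs of Section~\ref{sec:results}}
We compare $\hat\theta$ with the linear least squares estimator that knows the true partition. After scaling by $\sqrt n$, their difference has order $n^{-1/4}$, and its second moment gives the terms in \eqref{eq:R}. The main difficulty is to show that the cross term is $o(n^{-1/2})$, although the criterion is neither convex nor, for $c=0$, differentiable. This is Lemma~\ref{lem:cross}. Three deterministic lemmas, which do not depend on the others, are collected in Section~\ref{sec:add}.

The true parameter is now called $\theta_0$, and $\psi=\psi_{\theta_0}$. All bounds are uniform on the compact sets in the theorems, and $C,\kappa>0$ denote constants that may change from line to line. We write $P$ for expectation over $X$, $\P_n$ for the average over the design points, and $\phi_\Omega$ for the $N(0,\Omega)$ density. Put $L=\log^2n$.

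A quantity is \emph{negligible} if it is $O(n^{-a})$ for every $a$. ``With high probability'' (w.h.p.) means outside an event of negligible probability. A quantity is $\Ot(a_n)$ if w.h.p.\ it is bounded by $a_n(\log n)^C$. Every variable whose expectation we take is bounded by $n^C(1+\max_i\epsilon_i^2)$, so the exceptional events contribute negligibly.

We use two standard consequences of the inequalities of Hoeffding and Bernstein. For weights $w_i$ depending only on the design, and for functions $0\le F\le C$,
\begin{equation}\label{eq:conc}
\Big|\sum_iw_i\epsilon_i\Big|\le\Big(\sum_iw_i^2\Big)^{1/2}\log n,\qquad \sum_iF(X_i)\le2nPF+L .
\end{equation}
Each fails with probability at most $2e^{-\kappa L}$, so polynomially many such bounds hold together w.h.p. In particular, $\max_i|\epsilon_i|\le\log n$ w.h.p.

In the local parameter $h=\sqrt n(\theta-\theta_0)$, define
\[
q(x,h)=\sqrt n\{g^{\rm sm}_{\theta_0+h/\sqrt n}(x)-g_{\theta_0}(x)\},\qquad r(x,h)=q(x,h)-\psi(x)^\top h .
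\]
Gradients of $q$ and $r$ are taken in $h$. Then $\hat h=\sqrt n(\hat\theta-\theta_0)$ minimizes
\[
M_n(h)=\tfrac12\P_nq(\cdot,h)^2-n^{-1/2}\sum_i\epsilon_iq(X_i,h).
\]
Let
\[
\delta(x)=\sqrt n\min_e|v_e(x)^\top\theta_0|,\qquad \Near=\{x\in\X:\delta(x)\le L^2\},\qquad \B=\{h:|h|\le2L\}.
\]
We call $X_i$ \emph{near} if it lies in $\Near$, and \emph{far} otherwise. Since $P(\delta\le a)\le Ca/\sqrt n$, there are $\Ot(n^{1/2})$ near points. By Lemma~\ref{lem:bounds}, for $h\in\B$ we have $|r|\le CL$ and $|\nabla r|\le C$, and both are negligible off $\Near$. Finally, put
\[
J_n=\P_n\psi\psi^\top,\qquad \Delta=n^{-1/2}\sum_i\epsilon_i\psi(X_i),\qquad \tilde h=J_n^{-1}\Delta,\qquad D=J_n(\hat h-\tilde h),
\]
with $\tilde h=0$ unless $J_n\succeq J/2$. We have $J_n=J+\Ot(n^{-1/2})$, and $|\tilde h|\le C\log n$ w.h.p.

\begin{lemma}\label{lem:loc}
W.h.p., $M_n(h)\ge\kappa|h|^2$ for all $h\in\sqrt n(\Theta-\theta_0)$ with $|h|\ge L/2$, and $|\hat h|<L/2$.
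\end{lemma}
\begin{proof}
Fix a regular point $\theta_1$. For small $\eta>0$, the integral of $\psi_{\theta_1}\psi_{\theta_1}^\top f$ over the set $\{x\in\X:\min_e|v_e(x)^\top\theta_1|>\eta\}$ is nonsingular. On this set $g_\theta=\psi_{\theta_1}^\top\theta$ for all $\theta$ close to $\theta_1$. Hence
\begin{equation}\label{eq:ident}
P(g_\theta-g_{\theta_0})^2\ge\kappa|\theta-\theta_0|^2
\end{equation}
when $\theta$ and $\theta_0$ are both close to $\theta_1$. By Assumption~\ref{as:2}(a) and compactness, \eqref{eq:ident} extends to all $\theta\in\Theta$ and all $\theta_0$ in a smaller neighbourhood. So (a) persists near $\theta_1$. So do (c) and, by continuity of $J$, (b). Thus the regular points form an open set, and \eqref{eq:ident} holds uniformly on its compact subsets.

Since $|g_\theta^{\rm sm}-g_\theta|\le C/\sqrt n$, we obtain $Pq^2\ge\kappa|h|^2-C$. The function $q$ is $C$-Lipschitz in $h$, and $|q|\le C(1+|h|)$. Apply \eqref{eq:conc} and Hoeffding's inequality on an $n^{-2}$-net of $\sqrt n(\Theta-\theta_0)$. This gives, w.h.p.\ and for all $h$ in that set,
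\[
\Big|n^{-1/2}\sum_i\epsilon_iq(X_i,h)\Big|\le C(1+|h|)\log n,\qquad
|(\P_n-P)q^2|\le C(1+|h|)^2\frac{\log n}{\sqrt n}.
\]
The first claim follows. The second follows because $M_n(0)\le C\log n$.
\end{proof}

Define
\[
A(h)=n^{-1/2}\sum_{X_i\in\Near}\epsilon_ir(X_i,h),\qquad B(h)=\P_n\big[(\psi^\top h)r+\tfrac12r^2\big].
\]
W.h.p., uniformly on $\B$ and up to a negligible error,
\begin{equation}\label{eq:decomp}
M_n(h)=\tfrac12(h-\tilde h)^\top J_n(h-\tilde h)-A(h)+B(h)-\tfrac12\tilde h^\top J_n\tilde h .
\end{equation}

\begin{lemma}\label{lem:AB}
Uniformly on $\B$, both $A$ and $\nabla A$ are $\Ot(n^{-1/4})$, and both $B$ and $\nabla B$ are $\Ot(n^{-1/2})$. If $\eta_n=n^{-1/4}(\log n)^a$ with $a\ge0$ fixed, then
\[
\sup\{|\nabla A(h)-\nabla A(h')|:\ h,h'\in\B,\ |h-h'|\le\eta_n\}=\Ot(n^{-3/8}).
\]
\end{lemma}
\begin{proof}
The bounds on $B$ and $\nabla B$ follow by counting the near points. Take an $n^{-1}$-net of $\B$. By Lemma~\ref{lem:bounds}(ii) and \eqref{eq:conc},
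\[
\sum_i\osc(X_i,h,\eta)=\Ot(1+n^{1/2}\eta)
\]
simultaneously for all net points $h$ and $\eta\in\{n^{-1},2\eta_n\}$. The case $\eta=n^{-1}$ shows that moving to the closest net point changes $\nabla A$ by $\Ot(n^{-1/2})$. It therefore suffices to consider net points, where we apply the first bound in \eqref{eq:conc}.

For $A$ and $\nabla A$, the sum of the squared weights is $n^{-1}\Ot(n^{1/2})$. For an increment of $\nabla A$ it is at most $n^{-1}\sum_i\osc(X_i,h,2\eta_n)^2=n^{-1}\Ot(n^{1/4})$, because $\osc\le C$. Taking square roots gives the claims.
\end{proof}

We now treat $\tilde h$ in \eqref{eq:decomp} as a free variable $y$, and study the optimal value
\[
V(y)=\max_{h\in\B}F_y(h),\qquad F_y(h)=A(h)-B(h)-\tfrac12(h-y)^\top J_n(h-y).
\]
The function $\bar V(y)=V(y)+\frac12y^\top J_ny$ is a maximum of affine functions with slopes $J_nh$. So it is convex and $CL$-Lipschitz. Wherever $V$ is differentiable, $\nabla V(y)=J_n(h-y)$ for every maximizer $h$ of $F_y$.

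\begin{lemma}\label{lem:V}
Uniformly in $|y|\le L$,
\begin{equation}\label{eq:V}
V(y)=A(y)-B(y)+\tfrac12\nabla A(y)^\top J^{-1}\nabla A(y)+\Ot(n^{-5/8}),
\end{equation}
and $\nabla V(y)=\nabla A(y)+\Ot(n^{-5/16})$ at points of differentiability. Moreover,
\begin{equation}\label{eq:D}
D=\nabla A(\tilde h)+\Ot(n^{-5/16}).
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $y+b\in\B$ and $F_y(y+b)\ge V(y)-n^{-10}$. Comparison with $F_y(y)$ gives $\kappa|b|^2\le|b|\,\Ot(n^{-1/4})+n^{-10}$, so $b=\Ot(n^{-1/4})$. Put $b_0=J^{-1}\nabla A(y)$, which is of the same size.

For any $b$ of this size, integrate the gradient bounds of Lemma~\ref{lem:AB} along the segment from $y$ to $y+b$. This is valid for $c=0$ too, as $\nabla r$ is a difference of subgradients of convex functions. We get
\[
F_y(y+b)=A(y)-B(y)+\tfrac12b_0^\top Jb_0-\tfrac12(b-b_0)^\top J(b-b_0)+\Ot(n^{-5/8}).
\]
This proves \eqref{eq:V}, and shows that every such approximate maximizer has $b=b_0+\Ot(n^{-5/16})$. Exact maximizers give the claim about $\nabla V$. By Lemma~\ref{lem:loc} and \eqref{eq:decomp}, $F_{\tilde h}(\hat h)\ge V(\tilde h)-n^{-10}$ w.h.p., which gives \eqref{eq:D}.
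\end{proof}

Let $\mathcal G$ be the $\sigma$-field generated by the design and the errors at the near points. The functions $A$, $B$ and $V$ are $\mathcal G$-measurable. So is
\[
\Delta^\circ=n^{-1/2}\sum_{X_i\in\Near}\epsilon_i\psi(X_i)=\Ot(n^{-1/4}).
\]

\begin{lemma}\label{lem:dens}
W.h.p., $\tilde h$ has a conditional density given $\mathcal G$. Uniformly in $|y|\le L$, it equals
\[
\phi_\Sigma(y)\big(1+\sigma^{-2}y^\top\Delta^\circ\big)+\Ot(n^{-1/2}).
\]
\end{lemma}
\begin{proof}
Let $\chi$ be the characteristic function of $\epsilon$. Bounded variation of the density gives $|\chi(t)|\le C/|t|$. Also $|\chi(t)|<1$ for $t\ne0$, and $\chi(t)=1-\sigma^2t^2/2+O(|t|^3)$. Together these give $|\chi(t)|^2\le(1+\kappa t^2)^{-1}$ for all $t$.

Given $\mathcal G$, the vector $\Delta-\Delta^\circ$ has characteristic function $\prod_{\rm far}\chi(\psi(X_i)^\top\omega/\sqrt n)$. We have $n^{-1}\sum_{\rm far}\psi(X_i)\psi(X_i)^\top=J+\Ot(n^{-1/2})$, and $\psi$ is bounded. So w.h.p., for every $\omega$, at least $\kappa n$ far points satisfy $|\psi(X_i)^\top\omega|\ge\kappa|\omega|$. The product is then at most $(1+\kappa|\omega|^2/n)^{-\kappa n}$ in modulus, and its integral over $|\omega|>\log n$ is negligible. For $|\omega|\le\log n$, Taylor expansion shows that it equals $\exp(-\sigma^2\omega^\top J\omega/2)+\Ot(n^{-1/2})$.

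By Fourier inversion, $\Delta$ has conditional density $\phi_{\sigma^2J}(\cdot-\Delta^\circ)+\Ot(n^{-1/2})$. Hence $\tilde h$ has conditional density $\phi_\Sigma(y-J^{-1}\Delta^\circ)+\Ot(n^{-1/2})$ on $|y|\le L$. Expand this to first order in $\Delta^\circ$.
\end{proof}

From now on, limits are taken along arbitrary convergent sequences of $\theta_0$ and of $c$ or $\Omega$, with a regular limit for $\theta_0$ and a positive definite limit for $\Omega$. The right-hand sides are evaluated at the limit. Convergence along all such sequences implies that the limit is continuous and that the convergence is uniform on compact sets.

For $x\in\Gamma$ write $s=s_x$ and $K=s_x'$. Let $\xi\sim N(0,\Sigma)$ and $T=v^\top\xi\sim N(0,\tau^2)$. Define $\varrho_t(u)=s(u)-u\,\I(u>t)$ and
\[
\alpha(t)=\int\varrho_t(u)\,du,\qquad \beta(t)=\int\varrho_t(u)K(u)\,du,\qquad \gamma(t)=\int\{K(u)-\I(u>t)\}^2du .
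\]
These three functions are locally Lipschitz, and almost everywhere
\begin{equation}\label{eq:abg}
\alpha'(t)=t,\qquad \beta'(t)=tK(t),\qquad \gamma'(t)=2K(t)-1 .
\end{equation}

\begin{lemma}\label{lem:cross}
We have $\sqrt n\,\E[D\tilde h^\top]\to0$.
\end{lemma}
\begin{proof}
{\bf Replacing $D$ by a gradient.} W.h.p.\ $F_{\tilde h}(\hat h)\ge V(\tilde h)-n^{-10}$, and then
\[
\bar V(y)\ge\bar V(\tilde h)+(J_n\hat h)^\top(y-\tilde h)-n^{-10}\qquad\text{for all }y.
\]
Let $\iota_j$ be the $j$th unit vector and $\partial_j$ the right partial derivative. By convexity, both $(J_n\hat h)_j$ and $\partial_j\bar V(\tilde h)$ lie within $n^{-9}$ of the interval
\[
[\partial_j\bar V(y-\iota_j/n),\ \partial_j\bar V(y+\iota_j/n)]\qquad\text{at }y=\tilde h .
\]
The function $\partial_j\bar V$ is monotone in $y_j$ and bounded by $CL$. So the length of this interval has Lebesgue integral $\Ot(n^{-1})$ over $|y|\le L$. The conditional density in Lemma~\ref{lem:dens} is bounded w.h.p. Therefore replacing $D$ by $\nabla V(\tilde h)$ changes $\E[D\tilde h^\top]$ by $\Ot(n^{-1})$. As $\nabla V=\Ot(n^{-1/4})$, Lemma~\ref{lem:dens} now gives
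\[
\E[D\tilde h^\top]=I_1+I_2+\Ot(n^{-3/4}),
\]
where
\[
I_1=\E\int_{|y|\le L}\nabla V(y)\,y^\top\phi_\Sigma(y)\,dy,\qquad
I_2=\frac1{\sigma^2}\,\E\int_{|y|\le L}(y^\top\Delta^\circ)\nabla V(y)\,y^\top\phi_\Sigma(y)\,dy .
\]

{\bf Evaluating the two integrals.} Below, $r$ stands for $r(\cdot,y)$. Boundary terms at $|y|=L$, integrals over $|y|>L$ and contributions from outside $\Near$ are all negligible. In $I_2$ we replace $\nabla V$ by $\nabla A$ using Lemma~\ref{lem:V}, and obtain
\[
I_2=\int P[(\psi^\top y)\nabla r]\,y^\top\phi_\Sigma(y)\,dy+\Ot(n^{-9/16}).
\]
That replacement is too crude for $I_1$. We integrate by parts first, which turns $\nabla V(y)y^\top$ into $V(y)(\Sigma^{-1}yy^\top-I)$. By \eqref{eq:V} and $\E A(y)=0$,
\[
\E V(y)=-P\big[(\psi^\top y)r+\tfrac12r^2\big]+\tfrac12P[\nabla r^\top\Sigma\nabla r]+\Ot(n^{-5/8}).
\]
For the first term on the right we undo the integration by parts. Its gradient is $-P[(\psi^\top y)\nabla r]-P[r(\psi+\nabla r)]$, and the first of these two pieces cancels $I_2$. Hence
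\[
\E[D\tilde h^\top]=\int\Big\{\tfrac12P[\nabla r^\top\Sigma\nabla r](\Sigma^{-1}yy^\top-I)-P[r(\psi+\nabla r)]\,y^\top\Big\}\phi_\Sigma(y)\,dy+\Ot(n^{-9/16}).
\]

{\bf Passing to the limit.} By Lemma~\ref{lem:limit} and dominated convergence, $\sqrt n\,\E[D\tilde h^\top]$ tends to the $\nu$-integral of
\[
\tfrac12\tau^2\,\E[\gamma(T)(\Sigma^{-1}\xi\xi^\top-I)]\ \mp\ \psi^-\,\E[\alpha(T)\xi^\top]\ -\ v\,\E[\beta(T)\xi^\top].
\]
Use Gaussian integration by parts, \eqref{eq:abg}, and $\E[\xi\mid T]=T\Sigma v/\tau^2$. The first term is
\[
\tfrac12\tau^2\,v\,\E[\gamma'(T)\xi^\top]=\E[TK(T)]\,vv^\top\Sigma .
\]
The second vanishes, since $\E\alpha'(T)=\E T=0$. The third is
\[
-\E[\beta'(T)]\,vv^\top\Sigma=-\E[TK(T)]\,vv^\top\Sigma .
\]
The sum is zero at every point of $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:lse} and~\ref{thm:main}]
Conditioning on the design gives $\E\tilde h\tilde h^\top=\sigma^2\E[J_n^{-1}\I(J_n\succeq J/2)]$. On this event $J_n^{-1}=J^{-1}-J^{-1}(J_n-J)J^{-1}+O(\|J_n-J\|^2)$, so $\E\tilde h\tilde h^\top=\Sigma+O(n^{-1})$. Also $\hat h=\tilde h+J^{-1}D+\Ot(n^{-3/4})$. By Lemma~\ref{lem:cross},
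\[
\mathcal R_n=\Sigma+J^{-1}\E[DD^\top]J^{-1}+o(n^{-1/2}).
\]
By \eqref{eq:D} and Lemma~\ref{lem:dens},
\[
\E[DD^\top]=\sigma^2\int P[\nabla r\nabla r^\top]\,\phi_\Sigma(y)\,dy+\Ot(n^{-9/16}).
\]
So Lemma~\ref{lem:limit} gives $\sqrt n\,\E[DD^\top]\to\sigma^2\int_\Gamma\E\gamma(T)\,vv^\top d\nu$. The indicator $\I(u>T)$ has mean $\Phi(u/\tau)$, and therefore
\begin{equation}\label{eq:crps}
\E\gamma(T)=e_1+\int\Phi(u/\tau)\{1-\Phi(u/\tau)\}\,du=e_1+\frac{\tau}{\sqrt\pi}.
\end{equation}
This proves \eqref{eq:R}.

Next, $\mathcal P_n=\tr(J\mathcal R_n)+\E\,b(\hat h)$, where $b(h)=P[2(\psi^\top h)r+r^2]$. By \eqref{eq:R},
\begin{equation}\label{eq:trace}
\tr(J\mathcal R_n)=p\sigma^2+\frac1{\sqrt n}\int_\Gamma\Big(\frac{\tau^3}{\sqrt\pi}+\tau^2e_1\Big)d\nu+o(n^{-1/2}).
\end{equation}
On $\B$, both $b$ and its Lipschitz constant are $\Ot(n^{-1/2})$. Since $\hat h-\tilde h=\Ot(n^{-1/4})$, Lemma~\ref{lem:dens} gives $\E\,b(\hat h)=\int b\,\phi_\Sigma+\Ot(n^{-3/4})$. By Lemma~\ref{lem:limit},
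\[
\sqrt n\,\E\,b(\hat h)\to\int_\Gamma\E\big[\pm2\alpha(T)\,\xi^\top\psi^-+\ell_s(T)\big]\,d\nu,
\]
where
\[
\ell_s(t)=\int\{2t\,\I(u>t)\varrho_t(u)+\varrho_t(u)^2\}\,du=\int\big[\{s(u)-(u-t)_+\}^2-t^2\I(u>t)\big]du .
\]
The function $\alpha$ is even by \eqref{eq:abg}, so its term has mean zero. Since $\E(u-T)_+=s_x^*(u)$, the difference $\E\ell_s(T)-e_0$ does not depend on $s$. We evaluate it at $s(u)=u_+$. Direct integration then gives $\ell_s(t)=t^3/2-|t|^3/6$, with mean $-\sqrt2\,\tau^3/(3\sqrt\pi)$. By Lemma~\ref{lem:int}, it follows that for every $s$
\[
\E\ell_s(T)=e_0-\frac{2\tau^3}{3\sqrt\pi}.
\]
Together with \eqref{eq:trace} this proves \eqref{eq:P}. Theorem~\ref{thm:lse} is the case $c=0$, with $e_0$ and $e_1$ taken from Lemma~\ref{lem:int}.
\end{proof}

\subsection{Estimated smoothing}
A superscript $\Omega$ now indicates Gaussian smoothing, and a superscript $0$ indicates no smoothing. Since $\psi^\top h$ is linear in $h$,
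\begin{equation}\label{eq:conv}
r^\Omega(x,h)=\int r^0(x,h')\,\phi_\Omega(h'-h)\,dh',\qquad A^\Omega=A^0*\phi_\Omega .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
By Lemma~\ref{lem:loc}, w.h.p.\ $\sqrt n|\check\theta-\theta_0|\le L/2$, and then $\psi_{\check\theta}=\psi$ off $\Near$. Hence $\hat J-J$, $\hat\sigma^2-\sigma^2$ and $\hat\Sigma-\Sigma$ are all $\Ot(n^{-1/2})$.

We have $|r^0(x,h')|\le C|h'|\,\I(C|h'|\ge\delta(x))$. Differentiate the Gaussian density in \eqref{eq:conv}, for $h\in\B$ and $\Omega$ in a small fixed ball around $\Sigma$. Every partial derivative of $r^\Omega$ in $(h,\Omega)$ of order at most three is then $O(L)$ on $\Near$ and negligible off $\Near$. By \eqref{eq:conc} on a net, the first and second partial derivatives in $(h,\Omega)$ of
\[
M_n^\Omega(h)-\tfrac12h^\top J_nh+h^\top\Delta=B^\Omega(h)-n^{-1/2}\sum_i\epsilon_ir^\Omega(X_i,h)
\]
are uniformly $\Ot(n^{-1/4})$. Therefore, on $\B$,
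\[
\nabla^2M_n^\Sigma=\hat J+\Ot(n^{-1/4}),\qquad \nabla M_n^{\hat\Sigma}=\nabla M_n^\Sigma+\Ot(n^{-3/4}).
\]

Let $\hat h^\Sigma$ be the smoothed LSE for $\Omega=\Sigma$ in local coordinates. By Lemma~\ref{lem:loc}, $\nabla M_n^\Sigma(\hat h^\Sigma)=0$ w.h.p. One step of the algorithm maps $h$ to $h^+=h-\hat J^{-1}\nabla M_n^{\hat\Sigma}(h)$, so for $h\in\B$
\[
|h^+-\hat h^\Sigma|\le\Ot(n^{-1/4})\,|h-\hat h^\Sigma|+\Ot(n^{-3/4}).
\]
W.h.p.\ the iterates stay in $\B$ and the safeguard is not used. After three steps,
\begin{equation}\label{eq:star}
\hat h^*:=\sqrt n(\hat\theta^*-\theta_0)=\hat h^\Sigma+\Ot(n^{-3/4}).
\end{equation}
The derivative bounds also give
\[
q^{\hat\Sigma}(x,\hat h^*)=q^\Sigma(x,\hat h^\Sigma)+\Ot(n^{-3/4})+\Ot(n^{-1/2})\,\I(x\in\Near).
\]
So both risks are within $\Ot(n^{-3/4})$ of those for $\Omega=\Sigma$. Theorem~\ref{thm:main} applies to the latter with $e_0=e_1=0$.
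\end{proof}

\subsection{The lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a closed ball in $\mathcal U$, with centre $\theta_1$ and radius $\eta$, and the prior density $\Pi(\theta)\propto(\eta^2-|\theta-\theta_1|^2)_+^{15}$. Let $\bar\theta$ and $\bar g$ be the posterior means of $\theta$ and $g_\theta$. We show that Algorithm~\ref{algo} reproduces them to the required accuracy.

Suppose first that $\theta_0$ lies in the ball, at distance at least $n^{-1/8}$ from its boundary. The posterior density of $h$ is proportional to
\[
\frac{\Pi(\theta_0+h/\sqrt n)}{\Pi(\theta_0)}\,\exp\{-M_n^0(h)/\sigma^2\}.
\]
The ratio is at most $Cn^2$ everywhere, and equals $1+\Ot(n^{-3/8})$ on $\B$. By Lemma~\ref{lem:loc}, the integral of this expression against $1+|h|$ outside $\B$ is negligible w.h.p. By \eqref{eq:decomp} and Lemma~\ref{lem:AB}, its integral over $\B$ is at least $\kappa$. The same two results and \eqref{eq:conv} show that on $\B$ the normalized density is
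\begin{equation}\label{eq:post}
\phi_\Sigma(h-\tilde h)\Big[1+\sigma^{-2}\{A^0(h)-A^\Sigma(\tilde h)\}+\Ot(n^{-3/8})\Big].
\end{equation}
By \eqref{eq:conv}, $\int(h-\tilde h)A^0(h)\phi_\Sigma(h-\tilde h)\,dh=\Sigma\nabla A^\Sigma(\tilde h)$. Hence, using \eqref{eq:D} and \eqref{eq:star},
\[
\bar h:=\sqrt n(\bar\theta-\theta_0)=\tilde h+J^{-1}\nabla A^\Sigma(\tilde h)+\Ot(n^{-3/8})=\hat h^*+\Ot(n^{-5/16}).
\]
Integrating $r^0(x,\cdot)$ against \eqref{eq:post} gives, up to a negligible error,
\[
\sqrt n(\bar g-g_{\theta_0})(x)=\psi(x)^\top\bar h+r^\Sigma(x,\tilde h)+\Ot(n^{-1/4})\,\I(x\in\Near).
\]
By the derivative bounds in the previous proof, the same formula holds with $\hat g^*$ and $\hat h^*$ in place of $\bar g$ and $\bar h$. Therefore
\begin{equation}\label{eq:close}
n\,\E_{\theta_0}\big[|\hat\theta^*-\bar\theta|^2+P(\hat g^*-\bar g)^2\big]=\Ot(n^{-5/8}).
\end{equation}

The remaining values of $\theta_0$ have prior mass $O(n^{-2})$, and for them the left side of \eqref{eq:close} is $O(n)$. So its prior average is $o(n^{-1/2})$.

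Under quadratic loss, the Bayes risk of an estimator exceeds the minimum by its mean squared distance from the posterior mean. Thus, for all $\vartheta_n$ and $G_n$,
\begin{align*}
\int\tr\{W\mathcal R_n(\vartheta_n,\theta)\}\,\Pi(\theta)\,d\theta&\ge\int\tr\{W\mathcal R_n(\hat\theta^*,\theta)\}\,\Pi(\theta)\,d\theta-o(n^{-1/2}),\\
\int\mathcal P_n(G_n,\theta)\,\Pi(\theta)\,d\theta&\ge\int\mathcal P_n(\hat g^*,\theta)\,\Pi(\theta)\,d\theta-o(n^{-1/2}).
\end{align*}
Insert the expansions of Theorem~\ref{thm:algo}. The suprema in Theorem~\ref{thm:lower} are at least the corresponding prior averages, so the result follows.
\end{proof}

\subsection{Auxiliary lemmas}\label{sec:add}
Let $\osc(x,h,\eta)=\sup_{|h'-h|\le\eta}|\nabla r(x,h')-\nabla r(x,h)|$.

\begin{lemma}\label{lem:bounds}
\begin{enumerate}
\item[(i)] For all $x\in\X$ and $h\in\R^p$,
\[
\frac{|r(x,h)|}{1+|h|}+|\nabla r(x,h)|\le C\exp\{-(\delta(x)-C|h|)_+/C\}.
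\]
\item[(ii)] For $h\in\B$ and $n^{-1}\le\eta\le1$, we have $P\osc(\cdot,h,\eta)\le CLn^{-1/2}\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
By homogeneity, $r=r_1-r_2$ with
\begin{equation}\label{eq:rl}
r_l(x,h)=S(z)-z_m,\qquad z=Z_l(x)(\sqrt n\theta_0+h).
\end{equation}
Here $m$ is the index that is active in the $l$th maximum at $(x,\theta_0)$. For Nesterov smoothing $S=S_c$. For Gaussian smoothing $S(z)=\E\max_j(z+Z_l(x)\zeta)_j$, and in that case we put $c=1$ in this proof. Let $\gap(z)$ be the difference between the two largest entries of $z$, taken to be infinite if $k_l=1$. For $c>0$ we claim that
\begin{equation}\label{eq:S}
0\le\partial_jS(z)\le Ce^{-(\max_iz_i-z_j)/(Cc)},\qquad 0\le S(z)-\max\nolimits_iz_i\le Ce^{-\gap(z)/C}.
\end{equation}
The first bound is \eqref{eq:local} or a Gaussian tail bound. For the second, lower all entries except the largest at unit speed. Then $S$ decreases to $\max_iz_i$, because $\rho$ vanishes at the vertices and $\zeta$ has mean zero. Integrating the first bound along this path gives the second.

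Now $z_m-z_j\ge\delta(x)-C|h|$ for $j\ne m$, and $|\nabla r_l|\le C\sum_{j\ne m}\partial_jS(z)$ because $\nabla S$ lies in the simplex. With \eqref{eq:S} this gives (i) for $c>0$. For $c=0$, (i) is immediate.

For (ii), let $\delta_h(x)=\min_e|v_e(x)^\top(\sqrt n\theta_0+h)|$. If $\delta_h(x)>C\eta+cL$, then throughout $|h'-h|\le\eta$ the same entry of $z$ is largest, by a margin exceeding $cL$. So $\osc$ is negligible by \eqref{eq:S}, and zero if $c=0$. The other $x$ have probability at most $Cn^{-1/2}(\eta+cL)$. For them $\osc\le C\min(1,\eta/c)$, since $\nabla r$ is bounded and $C/c$-Lipschitz. In the Gaussian case this holds because $\nabla r$ is a bounded function convolved with $\phi_\Omega$. Multiplying the two bounds proves (ii).
\end{proof}

For $x\in\Gamma_e$, let $\psi^-(x)$ be the limit of $\psi$ at $x$ from the side on which $v_e^\top\theta_0<0$. The sign $\pm$ is $+$ if $e$ belongs to the first maximum and $-$ if it belongs to the second.

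\begin{lemma}\label{lem:limit}
Let $F(\psi,r,\nabla r)$ be a polynomial that vanishes when $r=0$ and $\nabla r=0$. For fixed $h$, with $t=v(x)^\top h$, the quantity $\sqrt n\,PF(\psi,r,\nabla r)$ converges to
\[
\int_\Gamma\int_\R F\Big(\psi^-\pm v\,\I(u>t),\ \pm\varrho_t(u),\ \pm v\{K(u)-\I(u>t)\}\Big)\,du\,d\nu .
\]
It is bounded by a fixed polynomial in $|h|$.
\end{lemma}
\begin{proof}
Partition $\X$ according to the pair $e=(l,i,j)$ that attains the minimum in $\delta(x)$, and consider one part. Choose a coordinate in which the limit of $a_{li}-a_{lj}$ is nonzero. Replace it by $u_0=\sqrt n\,v_e(x)^\top\theta_0$, and call the other coordinates $x'$. The Jacobian cancels the factor $\sqrt n$. As $\delta(x)=|u_0|$ on this part, Lemma~\ref{lem:bounds}(i) supplies an integrable dominating function and the polynomial bound.

For fixed $(u_0,x')$, the point $x$ converges to a point $x^*$ of the limiting hyperplane $H_e$. By Assumption~\ref{as:2}(c), for almost every $x'$ the point $x^*$ lies neither on $\partial\X$ nor on another of the hyperplanes. If $x^*\notin\X$, the integrand is eventually zero. If $x^*\in\X\setminus\Gamma_e$, then $\gap(z)\to\infty$ in both maxima, and the integrand tends to zero by \eqref{eq:S}.

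Suppose that $x^*\in\Gamma_e$. Then $x$ eventually belongs to the part under study, and the other maximum contributes $o(1)$ to $r$ and $\nabla r$. In \eqref{eq:rl} we have $z_i-z_j\to u_0+t$, while every other entry minus $z_j$ tends to $-\infty$. Hence $S(z)-z_j\to s(u_0+t)$. This follows from \eqref{eq:U} and the continuity of $\rho$, or in the Gaussian case from dominated convergence. Thus
\[
r_l(x,h)\to s(u_0+t)-(u_0+t)\,\I(u_0>0),\qquad \psi(x)\to\psi^-\pm v\,\I(u_0>0)
\]
for $u_0\ne0$. This holds for every $h$, and $r_l$ is convex in $h$. Subgradients of pointwise convergent convex functions converge wherever the limit is differentiable \citep[Theorem 24.5]{Rock}. So $\nabla r_l\to v\{K(u_0+t)-\I(u_0>0)\}$ if also $u_0+t\neq0$.

On $\Gamma_e$, the measure $f\,dx'$ divided by the modulus of the chosen coordinate of $a_{li}-a_{lj}$ is $\nu$. Dominated convergence and the substitution $u=u_0+t$ finish the proof.
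\end{proof}

\begin{lemma}\label{lem:int}
If $s_x(u)=u_+$, then $e_1=(\sqrt2-1)\tau/\sqrt\pi$ and $e_0=(2-\sqrt2)\tau^3/(3\sqrt\pi)$.
\end{lemma}
\begin{proof}
By scaling, take $\tau=1$. Here $\gamma(t)=|t|$ and $\E|T|=\sqrt{2/\pi}$, so the elementary identity \eqref{eq:crps} gives $e_1$.

The function $m(u)=s_x^*(u)-u_+$ is even, and equals $\phi(u)-u\{1-\Phi(u)\}$ for $u>0$. There it satisfies $m=m''+um'$, with $m(0)=\phi(0)$ and $m'(0+)=-1/2$. Multiply this equation by $2m$ and integrate by parts over $(0,\infty)$. The result is $e_0=\phi(0)-e_1-e_0/2$, which gives $e_0$.
\end{proof}

\end{document}
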